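# THE MINIMAX EFFICIENCY OF LINEAR FUNCTIONS OF ORDER STATISTICS OVER A DISTRIBUTION BAND

Claude

*Autonomous unpublished manuscript*

Sacks and Ylvisaker showed that linear functions of order statistics can fail to attain Huber's minimax variance. We determine how large the failure can be when the error distribution is symmetric, has a bounded density, and lies in an arbitrary band $F_-\le F\le F_+$. Monotone $M$-estimates and monotone rank estimates have the same minimax asymptotic variance on every band. That of linear functions of order statistics with nonnegative weights is larger by a factor of at most $\pi^2/4$, and this factor is attained. If the band has a least informative distribution $F_0$ with finite information and a positive log-concave density, as the $\varepsilon$-normal model does, the value for $M$- and rank estimates is $1/I(F_0)$. For the shift between two samples, without symmetry, the sharp factor is $4$. No finite factor serves for all convex classes of symmetric distributions.

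**0. Introduction and summary.** Consider a sample from $F(x-\theta)$, where the symmetric distribution $F$ is known only to belong to a convex class. Suppose $F_0$ minimizes the Fisher information $I(F)$ in the class. Huber [6] showed, under regularity conditions, that the $M$-estimate which is efficient at $F_0$ has asymptotic variance at most $1/I(F_0)$ throughout the class. A linear function of order statistics (LFO) and a rank estimate can also be made efficient at $F_0$. The question is what is lost by using estimates of these two kinds.

For the contaminated normal model nothing is lost (Jaeckel [9]). Sacks and Ylvisaker [11] found that no LFO is minimax when all that is known is a lower bound on $P(|X|\le A)$. They reached the same conclusion for the $\varepsilon$-normal model $\sup|F-\Phi|\le\varepsilon$ with $\varepsilon$ large, and later gave a convex class in which rank estimates also fail [12]. Collins [2] proved that a rank estimate is minimax in the $\varepsilon$-normal model. Wiens [13] found $F_0$ in other Kolmogorov neighborhoods. Collins and Wiens [3] showed that in Lévy neighborhoods, under conditions on the central distribution, the rank estimate succeeds and the LFO fails.

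These results concern the estimate which is efficient at an explicitly known $F_0$. They do not say how good the *best* LFO is. Mason [10] optimized LFO's for another criterion, the maximum ratio of the variance to a squared measure of scale.

We answer the question for every *band*, that is, every class specified by pointwise bounds on the distribution function. Kolmogorov and Lévy neighborhoods are bands, as are confidence bands and classes given by bounds on quantiles. No condition is placed on the boundaries. Let $V_M,V_R,V_L$ be the minimax asymptotic variances of monotone $M$-estimates, monotone rank estimates and LFO's with nonnegative weights, over the symmetric members of the band with bounded densities. Our main result is

$$V_M=V_R\le V_L\le \frac{\pi^2}{4}\,V_M. \tag{0.1}$$

The equality is proved in Section 1 and the last inequality in Section 2. The LFO used there is new: the efficient weight function is split into layers, and every layer is reshaped by the same fixed function. In Section 3 we show that if $F_0$ has finite information and a positive log-concave density, then $V_M=1/I(F_0)$ and the rank estimate efficient at $F_0$ is minimax. In Section 4 we show that $\pi^2/4$ is attained and that the LFO efficient at $F_0$ satisfies no such bound. We also show that no such bound holds for general convex classes, or against nonmonotone $M$-estimates. Section 5 treats two samples.

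**1. Minimax estimates.** Until Section 5, all distributions are symmetric and have bounded densities. We describe $F$ by the tail function $T(x)=P_F(|X|>x)$ and the density $p=-T'$ of $|X|$. Integrals in $x$ are over $[0,\infty)$ and integrals in $t$ are over $(0,1)$.

Each of the three kinds of estimate has an asymptotic variance of the form

$$V(\psi,F)=\int\psi^2p\Big/\Big(\int\psi'p\Big)^2 \tag{1.1}$$

(see Chapter 3 of [8]). As is customary we take (1.1) as the risk, with the value $\infty$ if the denominator vanishes. The function $\psi$ is as follows.

(M) The estimate solves $\sum\psi(X_i-\theta)=0$, where $\psi$ is odd, nondecreasing and Lipschitz.

(R) The estimate is the point at which $\sum\operatorname{sgn}(X_i-\theta)\,\varphi(1-R_i/(n+1))$ changes sign, $R_i$ being the rank of $|X_i-\theta|$. Here $\varphi$ is nonincreasing and Lipschitz, $\varphi(1)=0$, and $\psi=\varphi\circ T$.

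(L) The estimate is $\int_0^1F_n^{-1}(u)\,w(2\min(u,1-u))\,du\big/\int w$, with $F_n$ the empirical distribution function. Here $w\ge0$ is bounded with finitely many discontinuities, and $\psi(x)=\int_0^xw(T(s))\,ds$. Note that $\int\psi'p=\int w$.

A band is a nonempty class $\mathscr B=\{F\mid T_-\le T\le T_+\}$, where $T_\pm$ are arbitrary functions on $[0,\infty)$. The infima of $\sup_{\mathscr B}V$ over the three kinds of estimate are $V_M,V_R,V_L$.

For $0<a<b\le1$ put

$$x_+(a)=\inf\{x\ge0\mid T(x)\le a\text{ for all }F\in\mathscr B\},\qquad x_-(b)=\sup\{x\ge0\mid T(x)\ge b\text{ for all }F\in\mathscr B\},$$

and $m(a,b)=x_+(a)-x_-(b)$. The function $x_-$ is finite and nonincreasing, while $x_+$ may be infinite. Let $\ell_F(a,b)$ be the length of the interval $\{x\mid a<T(x)<b\}$. By continuity, every $F\in\mathscr B$ satisfies

$$T(x_+(a))\le a,\qquad T(x_-(b))\ge b,\qquad 0<\ell_F(a,b)\le m(a,b). \tag{1.2}$$

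Let $H$ be the Hilbert space of absolutely continuous $g$ on $[0,1]$ with $g(0)=0$ and squared norm $E(g)=\int g'^2<\infty$. Let $\mathscr G$ consist of its concave, nondecreasing, nonzero members. These are positive on $(0,1]$. Given a set $S\subset(0,1]$ containing $1$, call $g\in\mathscr G$ *feasible for $S$* if

$$\int_a^b\frac{dt}{g(t)}\le m(a,b)\qquad\text{for all }a<b\text{ in }S. \tag{1.3}$$

When $S=(0,1]$ we simply say *feasible*. Let $I_*\in[0,\infty]$ be the infimum of $E(g)$ over feasible $g$.

The reason for this definition is that $p=g(T)$ gives $I(F)=E(g)$ and $\ell_F(a,b)=\int_a^b1/g$. For a single known $F$, the role of concave majorants of the density-quantile function in monotone $M$-estimation was established by Feng, Kao, Xu and Samworth [4].

THEOREM 1. *For every band, $V_M=V_R=1/I_*\le V_L$.*

We need two lemmas. The first turns a feasible function into a distribution.

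LEMMA 1. *Let $g$ be feasible for $S$, and for $0<t<1$ put*

$$Z(t)=\int_t^1\frac{ds}{g(s)},\qquad Q(t)=Z(t)+\sup_{b\in S,\ b>t}\,[x_-(b)-Z(b)]. \tag{1.4}$$

*The symmetric distribution with $|X|=Q(U)$, $U$ uniform, has a density satisfying $p\le g(T)$. It belongs to $\mathscr B$ if $S=(0,1]$.*

PROOF. The function $Q$ is finite and positive, and $Q-Z$ is nonincreasing. By (1.3) and (1.4),

$$Q(a)\le x_+(a)\quad(a\in S,\ a<1),\qquad Q(t)\ge x_-(b)+\int_t^b1/g\quad(t<b\in S). \tag{1.5}$$

If $x<y$ and $T(y)<s<t<T(x)$, then $y-x\ge Q(s)-Q(t)\ge\int_s^t1/g$. Hence $T$ is Lipschitz and $p\le g(T)$ a.e.

Now let $S=(0,1]$ and $0<t<1$. If $T_+(x)\le t$, then $Q(t)\le x_+(t)\le x$, so $T(x)\le t$. If $t<b=T_-(x)$, then $Q(t)>x_-(b)\ge x$, so $T(x)\ge t$. Thus $T_-\le T\le T_+$. ∎

The second lemma reduces the problem to finitely many constraints. A related problem, with finitely many prescribed values of $F$, was solved by Huber [7].

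LEMMA 2. *Let $S$ be finite and contain a pair with $m(a,b)<\infty$. Among the functions feasible for $S$, a unique $g$ has least norm. Write $I_S=E(g)$. There are finitely many intervals $J_j=(a_j,b_j)$ with endpoints in $S$, and numbers $\nu_j>0$, such that, with $k=\sum\nu_j1_{J_j}$ and $m_j=m(a_j,b_j)$,*

$$g'(t)=\int_t^1\frac{k}{g^2},\qquad \int_{J_j}\frac1g=m_j,\qquad I_S=\int\frac kg=\sum\nu_jm_j. \tag{1.6}$$

*The supremum of $I_S$ over such sets $S$ is $I_*$.*

PROOF. Impose (1.3) on all of $H$, reading $1/g$ as $\infty$ where $g\le0$. The resulting set is convex, is closed by Fatou's lemma, and contains large multiples of $t$. It therefore has a unique element $g\ne0$ of least norm. Replacing $g'$ by the decreasing rearrangement of $|g'|$ preserves the norm and does not decrease $g$. Hence $g\in\mathscr G$.

Since $\min S>0$, the constraints are differentiable near $g$, and $2g$ satisfies them strictly. The Kuhn–Tucker theorem gives $\int g'\eta'=\int k\eta/g^2$ for all $\eta\in H$, where only constraints holding with equality have positive multipliers $\nu_j$. This yields (1.6), the last part on taking $\eta=g$.

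Clearly $I_S\le I_*$. Suppose $I'=\sup I_S<\infty$. The concave nondecreasing $g\in H$ with $E(g)\le I'$ form a compact set in the uniform norm. Each constraint (1.3) defines a closed subset, and any finitely many of these subsets meet. A point common to all of them is nonzero and feasible, so $I_*\le I'$. ∎

PROOF OF THEOREM 1. Let $g$ be feasible and let $F\in\mathscr B$ be given by Lemma 1. In each of the cases (M), (R), (L), the function $\psi$ is nondecreasing and Lipschitz with $\psi(0)=0$. Since $g(T(x))=\int_x^\infty g'(T)p$, we have

$$\int\psi'p\le\int g(T)\,d\psi=\int\psi\,g'(T)\,p\le\Big(E(g)\int\psi^2p\Big)^{1/2}. \tag{1.7}$$

So all three minimax values are at least $1/I_*$. If no $m(a,b)$ is finite, then $I_*=0$ and we are done. Otherwise take $g$ from Lemma 2. It suffices to find a rank estimate and an $M$-estimate with variance at most $1/I_S$ on $\mathscr B$.

For the rank estimate take $\varphi=g'$. For $F\in\mathscr B$ we have $\int\psi^2p=I_S$. The Schwarz inequality and (1.2) give

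$$\int\psi'p=\sum\nu_j\int_{\{T\in J_j\}}\frac{p^2}{g(T)^2}\,dx\ge\sum\frac{\nu_jm_j^2}{\ell_F(a_j,b_j)}\ge I_S .$$

This is the required bound. (Gastwirth and Wolff [5] used a convexity argument of this kind for rank tests.)

For the $M$-estimate let $Q$, $T_S$, $p_S$ come from Lemma 1, applied to $g$ and $S$. For $t\in J_j$, (1.5) and the monotonicity of $Q-Z$ give

$$x_-(b_j)+\int_t^{b_j}1/g\le Q(t)\le x_+(a_j)-\int_{a_j}^t1/g .$$

The two extremes are equal by (1.6). So $T_S$ maps $(x_-(b_j),x_+(a_j))$ onto $J_j$, and $p_S=g(T_S)$ there. Put $\psi=g'\circ T_S$, so that $\psi'=(k/g)\circ T_S$ a.e. Integrating $(g'^2)'=2k\,(1/g)'$ gives

$$g'(t)^2-\frac{2k(t)}{g(t)}=g'(1)^2+2\sum\nu_j\Big[\frac{1\{t\le a_j\}}{g(a_j)}-\frac{1\{t<b_j\}}{g(b_j)}\Big]. \tag{1.8}$$

Consequently, for $F\in\mathscr B$,

$$\int(\psi^2-2\psi')p=g'(1)^2+2\sum\nu_j\Big[\frac{T(x_+(a_j))}{g(a_j)}-\frac{T(x_-(b_j))}{g(b_j)}\Big].$$

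By (1.2) this is at most the integral of (1.8) over $(0,1)$, which is $-I_S$. Hence $1/V(\psi,F)\ge2\int\psi'p-\int\psi^2p\ge I_S$. ∎

**2. Nearly minimax estimates.** Keep the notation of Lemma 2, with $Z$ as in (1.4). The LFO which is efficient when $p=g(T)$ has weight $k/g=g^{-1}\sum\nu_j1_{J_j}$. We replace each indicator in this sum by a copy of the bounded function

$$\omega(s)=\frac2\pi\,\frac{\cos^2(\pi s/2)}{(1-s-\pi^{-1}\sin\pi s)^{1/2}},\qquad0<s<1 .$$

That is, we use

$$w(t)=\frac1{g(t)}\sum_j\nu_j\,1_{J_j}(t)\,\omega\Big(\frac{Z(t)-Z(b_j)}{m_j}\Big). \tag{2.1}$$

THEOREM 2. *The LFO with weight* (2.1) *has variance at most $\pi^2/(4I_S)$ at every $F\in\mathscr B$. Consequently $V_L\le(\pi^2/4)V_M$ for every band.*

The proof rests on a comparison of densities. Let $\tau$ be the inverse of $Z$, and put $\rho=g\circ\tau=-\tau'$. Since $g$ is linear near $0$, $\rho$ is a positive density on $[0,\infty)$ with an exponential tail. Let $K_j=Z(J_j)=(u_j,v_j)$, an interval of length $m_j$, and put $\kappa=\sum\nu_j1_{K_j}$. By (1.6), $\rho$ is $C^1$ and piecewise $C^2$, and

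$$\rho'(0)=0,\qquad \rho'^2/\rho-\rho''=-\rho(\log\rho)''=\kappa . \tag{2.2}$$

To each interval we attach the function

$$c_j(x)=\frac{2\nu_jm_j^2}{\pi^2}\cos^2\frac{\pi(x-u_j)_+}{2m_j}\quad(0\le x<v_j),\qquad c_j(x)=0\quad(x\ge v_j).$$

It too is $C^1$ and piecewise $C^2$. Its derivative vanishes at $0$, $u_j$ and $v_j$, and

$$c_j'^2/c_j-c_j''=\nu_j1_{K_j}\qquad\text{a.e. on }[0,v_j). \tag{2.3}$$

LEMMA 3. $\sum_jc_j\le\rho$.

PROOF. Extend $\rho$ and $c=\sum c_j$ to even $C^1$ functions on the line, and extend $\kappa$ evenly. Where $c>0$, the Schwarz inequality gives $c'^2/c\le\sum c_j'^2/c_j$, the sum being over the $j$ with $c_j>0$. By (2.3), then, $(\log c)''\ge-\kappa/c$ there. On the bounded open set $\{c>\rho\}$ it follows that

$$(\log(c/\rho))''\ge\kappa\,(1/\rho-1/c)\ge0\qquad\text{a.e.}$$

On a component of this set, $\log(c/\rho)$ would be convex, positive, and zero at both ends. The set is therefore empty. ∎

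PROOF OF THEOREM 2. Put $C_j(x)=\int_x^{v_j}c_j$ and $\chi_j=c_j/C_j^{1/2}$ on $K_j$. Then $C_j(u_j)=\nu_jm_j^3/\pi^2$, and (2.1) can be written

$$w=g^{-1}\sum(\nu_j/m_j)^{1/2}\,1_{J_j}\cdot(\chi_j\circ Z). \tag{2.4}$$

Since $\int_{K_j}\chi_j=2C_j(u_j)^{1/2}$, we obtain

$$\int w=\frac2\pi\sum\nu_jm_j=\frac2\pi I_S. \tag{2.5}$$

Fix $F\in\mathscr B$ and let $N=\int\psi^2p$. We must show that $N\le I_S$. Put

$$\Psi(t)=\int1\{t<T(s)\}\,w(T(s))\,ds,\qquad\gamma(t)=\int_0^t\Psi .$$

By (1.2), $\Psi$ is bounded, and it is constant for $t<\min a_j$. It is the value of $\psi$ at $\inf\{x\mid T(x)\le t\}$. Therefore

$$N=\int\Psi^2=\int\gamma(T(s))\,w(T(s))\,ds . \tag{2.6}$$

Let $y=(\gamma/g)\circ\tau$. This function is Lipschitz and is constant for large $x$. Since $(\rho y)'=-\rho\,\Psi(\tau)$, we have $N=\int((\rho y)')^2/\rho$. We use the identity

$$((cy)')^2/c=cy'^2+(c'^2/c-c'')\,y^2+(c'y^2)'$$

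twice, first with $c=\rho$ on $[0,\infty)$ and then with $c=c_j$ on $K_j$. In both cases the last term integrates to zero. By (2.2), Lemma 3 and (2.3),

$$N=\int(\rho y'^2+\kappa y^2)\ \ge\ \sum_j\int_{K_j}(c_jy'^2+\nu_jy^2)=\sum_jN_j,\qquad N_j=\int_{K_j}\frac{((c_jy)')^2}{c_j}. \tag{2.7}$$

Because $c_jy$ vanishes at $v_j$, the Schwarz inequality gives $(c_jy)^2\le C_jN_j$, that is,

$$\chi_j|y|\le N_j^{1/2}\qquad\text{on }K_j. \tag{2.8}$$

Substitute (2.4) into (2.6), and apply (2.8), (1.2) and (2.7) in turn:

$$N\le\sum(\nu_j/m_j)^{1/2}N_j^{1/2}\,\ell_F(a_j,b_j)\le\sum(\nu_jm_j)^{1/2}N_j^{1/2}\le(I_SN)^{1/2}.$$

Thus $N\le I_S$, and (2.5) gives the first assertion. The second follows from Lemma 2 and Theorem 1, and is trivial if $I_*=0$. ∎

The weight (2.1) vanishes near $t=0$, so the estimate trims a fixed proportion of the sample. The weight may have jumps, but it is an increasing limit of nonnegative continuous weights, and lowering a nonnegative weight cannot increase $N$. The bound on $V_L$ is therefore obtained already from continuous trimmed weights. For these, (1.1) is the variance of the normal limit law at every $F$ (Boos [1]).

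**3. Least informative distributions.** We now identify $I_*$ with Huber's minimum information. A general nonincreasing score $\varphi\ge0$ determines a measure $\lambda$ on $(0,1]$ by $\lambda(t,1]=\varphi(t)$ a.e. If $I(F)<\infty$, then $p=h_F(T)$ for a continuous function $h_F$ on $(0,1]$. The variance of the rank estimate is then $\int\varphi^2/(\int h_F\,d\lambda)^2$, which agrees with (1.1) for the scores in (R).

THEOREM 3. *Suppose that $F_0$ minimizes the Fisher information in a band $\mathscr B$, that $I_0=I(F_0)<\infty$, and that the density of $F_0$ is log-concave and positive on the line. Then*

$$V_M=V_R=1/I_0,\qquad V_L\le\pi^2/(4I_0).$$

*Moreover, the rank estimate efficient at $F_0$ has variance at most $1/I_0$ at every $F\in\mathscr B$ of finite information.*

PROOF. Let $T_0,p_0$ belong to $F_0$, and put $Q_0=T_0^{-1}$ and $h=p_0\circ Q_0$. Let $\psi_0=-p_0'/p_0$ be taken right continuous, and let $\sigma$ be the measure with $\sigma[0,x]=\psi_0(x)$. Then $h'=\psi_0\circ Q_0$, the function $h$ is feasible by (1.2), and

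$$E(h)=\int\psi_0^2p_0=\int p_0\,d\sigma=I_0 .$$

So $I_*\le I_0$. The first assertion will follow once we show that $E(g)\ge I_0$ for every feasible $g$.

We may assume $g\ge2h$ on some $(0,\delta]$, because $g(t)+2h(\min(t,\delta))$ is feasible and tends to $g$ in $H$ as $\delta\to0$. Let $Q,T,p$ come from Lemma 1 with $S=(0,1]$. Since $x_-\le Q_0$, (1.4) gives

$$Q(t)\le\max\{Q_0(t),\ \text{const}+\tfrac12Q_0(t)\}\qquad(t<\delta).$$

As $Q_0(0+)=\infty$, it follows that $T\le T_0$ for large $x$. Hence $\int\psi_0^2p$ is finite, and so is $\int g(T)\,d\sigma=\int\psi_0g'(T)p$.

Put $D=T-T_0$ and $r=g(T)-p_0$. Then $D$ is Lipschitz and vanishes at $0$ and $\infty$, $r$ is continuous, and $-D'=p-p_0\le r$. Let $\Delta$ be smooth, have compact support in $[0,\infty)$, and lie pointwise between $0$ and $D$. For small $s>0$, $T_0+s\Delta$ is the tail function of a member of $\mathscr B$. Differentiating its information at $s=0$ gives

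$$2\int(-\Delta')\,d\sigma\ge\int\psi_0^2\,(-\Delta')\,dx . \tag{3.1}$$

We make two choices of $\Delta$. First, for $\eta>0$, extend $\operatorname{sgn}(D)(|D|-\eta)_+$ by zero to $x<0$, and mollify it with a nonnegative kernel of radius less than $\eta/(1+\|D'\|_\infty)$. The result lies between $0$ and $D$. Its negative derivative is the mollification of $(p-p_0)1\{|D|>\eta\}$, which is at most that of $r\,1\{|D|>\eta\}$. Take $\eta$ with $\sigma\{|D|=\eta\}=0$, let the radius tend to zero, and then let $\eta\to0$. Since $p=p_0$ a.e. on $\{D=0\}$, dominated convergence in (3.1) gives

$$2\int_{\{D\ne0\}}r\,d\sigma\ge\int\psi_0^2(p-p_0). \tag{3.2}$$

Second, suppose $D(x_0)=0$ and $r(x_0)<0$. Then $D'\ge d>0$ a.e. near $x_0$, for some constant $d$. So $x_0$ is an isolated zero of $D$, and there are only countably many such points. Let $\zeta$ be a smooth cutoff with $0\le\zeta\le1=\zeta(0)$. For small $\eta$ we may take $\Delta(x)=d\cdot(x-x_0)\,\zeta((x-x_0)/\eta)$. Letting $\eta\to0$ in (3.1) gives $\sigma\{x_0\}=0$.

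Thus $r\ge0$ $\sigma$-a.e. on $\{D=0\}$, and the left integral in (3.2) may be extended over $[0,\infty)$. Rearranging,

$$I_0\le\int\big(2\psi_0g'(T)-\psi_0^2\big)p\le\int g'(T)^2p=E(g).$$

This proves that $I_*=I_0$.

The rank estimate efficient at $F_0$ has score $h'$. Let $\lambda$ be its measure. Take functions $g_n$ from Lemma 2 with $E(g_n)\to I_0$. Each has least norm in a convex set containing $h$, so $E(h-g_n)\le E(h)-E(g_n)\to0$. Hence $g_n\to h$ uniformly, and the measures $\lambda_n$ of the scores $g_n'$ converge vaguely to $\lambda$ on $(0,1]$. For $F\in\mathscr B$ of finite information, $\int_a^b1/h_F\le\ell_F(a,b)$. So (1.6) gives $\int(g_n^2/h_F)\,d\lambda_n\le E(g_n)$, and by lower semicontinuity $\int(h^2/h_F)\,d\lambda\le I_0$. Since $\int h\,d\lambda=I_0$, the Schwarz inequality gives $\int h_F\,d\lambda\ge I_0$. ∎

The least informative densities of the $\varepsilon$-normal model are given in [6] for small $\varepsilon$ and in [11] for the remaining $\varepsilon<\frac12$. They are positive and log-concave, so Theorem 3 applies for every $0<\varepsilon<\frac12$.

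**4. Unavoidable losses.** In this section weights of either sign are allowed. For $0\le q<1$ consider the band $\mathscr M_q=\{F\mid T(1)\le q\}$, which for $q>0$ is the family studied in [11]. Finding its best LFO is a problem of the type considered by Mason [10], with a quantile of $|X|$ as the scale. We include the short solution.

PROPOSITION 1. *On $\mathscr M_q$ the minimax variance of LFO's is $\frac14(1-q^{1/2})^{-2}$, whether or not negative weights are allowed. For $q>0$ it is attained by $w(t)=t^{-1/2}1\{t>q\}$. On $\mathscr M_0$ we have $V_L=(\pi^2/4)V_M$.*

PROOF. The stated weight has $\int w=2(1-q^{1/2})$. By Minkowski's inequality,

$$\Big(\int\psi^2p\Big)^{1/2}\le\int w(T(s))\,T(s)^{1/2}\,ds\le1 .$$

This gives the upper bound for $q>0$, and hence for $q=0$, because $\mathscr M_0\subset\mathscr M_q$.

Conversely, let $w$ have $\int w=1$ and maximum variance $v<\infty$. Let $|X|$ be uniform on $[0,\eta]$ with probability $1-t$ and uniform on $[z-\eta,z]$ with probability $t$. If these distributions belong to the class for small $\eta$, then letting $\eta\to0$ gives

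$$t\,z^2\,w(t)^2\le v. \tag{4.1}$$

For $t\le q$ every $z$ is allowed, so $w(t)=0$. For $t>q$ we may take $z=1$. Hence $1\le v^{1/2}\int_q^1t^{-1/2}dt$, which is the lower bound.

For $\mathscr M_0$ a feasible $g$ has $\int_0^11/g\le1$. The density $\rho=g\circ Z^{-1}$ then lives on an interval of length at most $1$ and vanishes at its right end. Wirtinger's inequality gives $E(g)=4\int((\rho^{1/2})')^2\ge\pi^2$. So $V_M\le1/\pi^2$, while $V_L=\frac14$, and Theorem 2 forces equality. ∎

For $q>0$ write $q=\cos^2\alpha/(1+\beta)$, where $\beta=\alpha\tan\alpha$ and $0<\alpha<\pi/2$. By [11], the least informative density in $\mathscr M_q$ is proportional to $\cos^2\alpha x$ on $[-1,1]$ and continues smoothly into exponential tails. Its information is $4\alpha^2\beta/(1+\beta)$. Theorem 3 and Proposition 1 give

$$\frac{V_L}{V_M}=\frac{\alpha^2\beta}{(1+\beta)(1-q^{1/2})^2}, \tag{4.2}$$

which tends to $\pi^2/4$ as $q\to0$. So the constant cannot be improved even for bands which allow arbitrarily heavy tails.

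The LFO efficient at the least informative distribution does much worse. Its weight has $w(q+)=(1+\beta)/(2\beta\cos^2\alpha)$, by (2.2) of [11]. By (4.1) its maximum variance is at least $(2\alpha/\sin2\alpha)V_M$, and this factor is unbounded. Some values follow.

| $\alpha$ | $q$ | best LFO: $V_L/V_M$ | efficient LFO: $2\alpha/\sin2\alpha$ |
|---|---|---|---|
| .50 | .605 | 1.09 | 1.19 |
| .75 | .315 | 1.20 | 1.50 |
| 1.00 | .114 | 1.39 | 2.20 |
| 1.25 | .021 | 1.69 | 4.18 |
| 1.50 | .0002 | 2.21 | 21.3 |

For $\varepsilon$ above about $.03$, the $\varepsilon$-normal model lies in a rescaled $\mathscr M_q$ with the same least informative distribution [11]. Then (4.2) is an upper bound for its ratio. With the values of $\alpha$ tabulated in [11], the bound is about $1.25$, $1.17$ and $1.09$ at $\varepsilon=.031$, $.10$ and $.25$.

Two examples show that the restrictions in Theorem 2 cannot be dropped. Let $0<\delta<1$.

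(i) *A convex class which is not a band.* Take the distributions with
$$P(|X|\le1)+\delta^{-1}P(|X|\le\delta)\ge1 .$$
The monotone $M$-estimate with $\psi'=1_{[0,1]}+\delta^{-1}1_{[0,\delta]}$ has variance at most $4$. The class contains the distributions used in (4.1) for $q=1-\delta$. So every LFO has maximum variance at least $\frac14(1-(1-\delta)^{1/2})^{-2}\ge1/(4\delta^2)$.

(ii) *A nonmonotone competitor.* Take the band $T(1)\le1-\delta\le T(2)$. The function $\psi(x)=\min(x,2-x)_+$, $x\ge0$, has $V(\psi,F)\le1/\delta$ on it. Suppose $w$ has $\int w=1$ and maximum variance $v<\infty$. A gap of any length can be placed at any level $t\le1-\delta$, so $w=0$ at these levels. For $t>1-\delta$, let $|X|$ have mass $1-t$ near $0$, mass $t-1+\delta$ just below $1$, and the rest just above $2$. This gives $tw(t)^2\le v$, and again $v\ge1/(4\delta^2)$.

**5. Estimates of shift.** Now take samples of sizes $n_1,n_2$ from $F(x)$ and $F(x-\theta)$, where $F$ has a bounded density but need not be symmetric. Put $T=1-F$ and $p=F'$, and let $x$ range over the line. Bands are defined as before.

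An $M$-estimate equates the averages of $\psi(X_i)$ and $\psi(Y_i-\theta)$, with $\psi$ nondecreasing and Lipschitz. A rank estimate inverts the two-sample rank test with a nonincreasing Lipschitz score $\varphi$. An LFO averages the differences of the upper $t$-quantiles of the two samples with weight $w(t)\ge0$. With $\psi=\varphi\circ T$ for rank estimates and $\psi'=w\circ T$ for LFO's, the asymptotic variance is $n_1^{-1}+n_2^{-1}$ times

$$\operatorname{Var}_F\psi\Big/\Big(\int\psi'p\Big)^2. \tag{5.1}$$

Define $V_M,V_R,V_L$ from (5.1).

THEOREM 4. *In the two-sample problem, $V_M=V_R\le V_L\le4V_M$ for every band. The factor $4$ is attained by the band of distributions on $[0,1]$, even if negative weights are allowed.*

PROOF. We go through the changes in Sections 1 and 2. Levels now lie in $(0,1)$, and $x_\pm$ are defined over the line, so that $x_-$ may be $-\infty$. Members of $H$ vanish at both $0$ and $1$, and $\mathscr G$ consists of the nonzero concave ones. Put $Z(t)=\int_t^{1/2}1/g$.

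In Lemma 1 take $Q=Z+\operatorname{median}(A,0,B)$, where

$$A(t)=\sup_{b\in S,\ b>t}[x_-(b)-Z(b)],\qquad B(t)=\inf_{a\in S,\ a\le t}[x_+(a)-Z(a)].$$

Both functions are nonincreasing, and $A\le B$ by (1.3). Suppose $m(a_0,b_0)<\infty$ for some pair in $S$. The terms of $A(t)$ with $b>a_0$ are at most $x_+(a_0)-Z(a_0)$, and the others are at most $x_-(t)-Z(a_0)$. So $A<\infty$, and likewise $B>-\infty$. If no $m(a,b)$ is finite, we need only the functions $g=\delta(t(1-t))^{2/3}$ with $\delta\to0$. For these $Z$ is bounded and the same conclusions hold. Thus $Q$ is finite, $Q-Z$ is nonincreasing, (1.5) holds, and the proof of Lemma 1 applies.

Since $\int g'(T)p=0$, (1.7) holds with $\psi$ centered at its mean whenever its variance is finite. This gives the lower bounds.

In Lemma 2, rearrange $g'$ itself instead of $|g'|$, and drop monotonicity from the compactness argument. The first equation in (1.6) becomes $g'(t)=g'(1)+\int_t^1k/g^2$. The upper bounds for rank and $M$-estimates follow as before, because (1.8) allows for $g'(1)$ and $\operatorname{Var}_F\psi\le\int\psi^2p$.

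In Section 2, $\rho$ is now a density on the line with two exponential tails, and it satisfies the differential equation in (2.2). Take

$$c_j(x)=\frac{\nu_jm_j^2}{2\pi^2}\sin^2\frac{\pi(x-u_j)}{m_j}\quad\text{on }K_j,\qquad c_j=0\quad\text{elsewhere}.$$

Then (2.3) holds where $c_j>0$, and the proof of Lemma 3 needs no even extension. Subtract from $\Psi$ its mean, and let $N=\operatorname{Var}_F\psi$. Now $\gamma$ vanishes at $0$ and $1$, $y$ is constant near each of $\pm\infty$, and (2.6) and (2.7) hold.

Put $G_j=C_j(u_j)=\nu_jm_j^3/(4\pi^2)$. Since $c_jy$ vanishes at both ends of $K_j$, the Schwarz inequality on each side of a point of $K_j$ gives

$$N_j\ge(c_jy)^2\Big(\frac1{C_j}+\frac1{G_j-C_j}\Big).$$

So (2.8) holds with the bounded function $\chi_j=c_j\,[C_j(1-C_j/G_j)]^{-1/2}$. Its integral over $K_j$ is $\pi G_j^{1/2}$. The weight (2.4) therefore has $\int w=I_S/2$, and $N\le I_S$ as before. Hence $V_L\le4V_M$.

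Finally, consider the distributions on $[0,1]$. The argument for (4.1) gives $t(1-t)w(t)^2\le v$ for weights of either sign with $\int w=1$, so $v\ge1/\pi^2$. For a feasible $g$, the density $\rho$ vanishes at both ends of an interval of length at most $1$. Wirtinger's inequality gives $E(g)\ge4\pi^2$, so $V_M\le1/(4\pi^2)$. ∎
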